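# Spectral Algorithms with Block-Normalized Weights under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, importance weights are often divided by their sum to keep an algorithm stable. When the data are spread over workers or batches, this sum runs over a block of $b$ samples instead of all $n$. We ask how large the blocks must be for a kernel spectral algorithm to keep its convergence rate. We prove matching upper and lower bounds on the worst-case error for every block size, and for density ratios ranging from exponential tails to finite variance. Normalizing over the whole sample causes no saturation. Normalizing over small blocks causes a saturation that no filter function or regularization parameter removes. Under the moment condition used by Fan, Guo and Shi, with regularity $r>1$ and capacity $\beta<1$, the full-sample rate is retained if and only if $b\gtrsim(n/\log n)^{(r-1)/(2r+\beta)}$. Changing each weight by a factor of at most two lowers this requirement to $b\ge C\log n$, and no normalization rule works with blocks of smaller order.

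## 1. Introduction and Main Results

A predictor is often used on inputs whose distribution differs from that of its training inputs. If the conditional law of the output stays the same, one speaks of covariate shift. The standard correction weights each training sample by the density ratio of the two input distributions (Shimodaira, 2000). This ratio may be unbounded, and a single large weight can make gradient descent diverge. Weights are therefore commonly normalized or clipped (Cortes et al., 2010).

Fan, Guo and Shi (2025) analyze three kernel spectral algorithms: one with normalized weights, one with clipped weights, and one without weights. Their bound for the first stops improving at regularity $r=3/2$, which leads them to the second. We ask whether normalization really causes saturation. The answer depends on the number of samples over which one normalizes, and varying this number links the three algorithms.

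Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $K(x,x)\le1$. Let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$, so that $\|f\|_\infty\le\|f\|_K$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d. with input distribution $\rho^{tr}$ and regression function $f_\rho$. The test input distribution $\rho^{te}$ has density $w=d\rho^{te}/d\rho^{tr}$. Errors are measured in the norm $\|\cdot\|_{te}$ of $L^2(\rho^{te})$. On $\mathcal H_K$ we have

$$\|f\|_{te}=\|L^{1/2}f\|_K,\qquad L=\int K_x\otimes K_x\,d\rho^{te}(x).$$

Let $n=mb$, and divide the indices into $m$ blocks $\mathcal I_1,\dots,\mathcal I_m$ of size $b$. The *block-normalized weights* are

$$\bar w_i=\frac{b\,w(x_i)}{U_k},\qquad U_k=\sum_{j\in\mathcal I_k}w(x_j),\qquad i\in\mathcal I_k,$$

with $0/0=0$. We study the algorithm

$$f_{\mathbf z,\lambda}=g_\lambda(\hat A)\,\frac1n\sum_{i=1}^n\bar w_iy_iK_{x_i},\qquad \hat A=\frac1n\sum_{i=1}^n\bar w_i\,K_{x_i}\otimes K_{x_i}.\tag{1}$$

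The spectrum of $\hat A$ lies in $[0,1]$ for every sample.

**Definition 1.** Functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, form a *filter of qualification at least $r$* if there is $G\ge1$ such that, for all $u$ and $\lambda$,

$$(\lambda+u)|g_\lambda(u)|\le G,\qquad(\lambda+u)^\nu|1-ug_\lambda(u)|\le G\lambda^\nu\quad(0\le\nu\le r).\tag{2}$$

Ridge regression has qualification one. Gradient descent and spectral cutoff have arbitrary qualification.

For $b=n$, (1) is the normalized algorithm of Fan, Guo and Shi. For $b=1$ and $w>0$, it is the unweighted algorithm. In between, it behaves like a smooth clipping of $w$ at level $b$. With the gradient descent filter, (1) is exactly what one computes when each of $m$ workers differentiates its own weighted mean loss and the gradients are averaged.

To describe the tail of $w$, call $\psi:[1,\infty)\to[1,\infty)$ a *profile* if $\psi(1)=1$, $\psi$ is nondecreasing, $\psi(z)/z$ is nonincreasing, and $\psi(z)\ge c_\psi\log(ez)$ for some $c_\psi>0$. Fix a profile and constants $\sigma\ge2$, $r\ge1/2$, $0<\beta\le1$ and $C_0\ge4$.

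**Assumption 1.** There is a measurable $Z:\mathcal X\to[1,\infty)$ with $\int Z\,d\rho^{te}\le2$ and $w\le\sigma\psi(Z)$.

Gogolashvili et al. (2023) and Fan, Guo and Shi (2025) treat unbounded ratios by assuming, for some $0<\alpha\le1$, that

$$\Big(\int w^{(p-1)/\alpha}d\rho^{te}\Big)^{\alpha}\le\tfrac12\,p!\,M_1^{p-2}M_2\qquad(p=2,3,\dots).\tag{3}$$

Up to constants, and for every $\alpha$, this is Assumption 1 with $\psi(z)=\log(ez)$. Indeed, (3) and Jensen's inequality allow $Z=e^{w/\sigma}$ for large $\sigma$. Conversely, this profile gives $\|w\|_{L^j(\rho^{te})}=O(j)$, which implies (3). The single case $p=2$ of (3) corresponds to $\psi(z)=z^\alpha$, with $Z=1+(w/M_2)^{1/\alpha}$. For $\alpha=1$ it says only that $w$ has finite variance under $\rho^{tr}$.

**Assumption 2.** $f_\rho=L^{r-1/2}h_\rho$ with $\|h_\rho\|_K\le1$, and $\operatorname{Var}(y\mid x)\le1$.

This is the usual source condition of order $r$ for the test distribution, written in $\mathcal H_K$.

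**Assumption 3.** $\mathcal N(\lambda)=\operatorname{Tr}(L(L+\lambda)^{-1})\le C_0\lambda^{-\beta}$ for all $\lambda>0$.

Let $\mathcal P$ be the class of all problems (input space, kernel and distributions) that satisfy these assumptions. Fix a filter of qualification at least $r$. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\psi,\sigma,r,\beta,C_0,G$. All results hold for $n$ larger than such a constant, uniformly in $b$.

Block normalization produces two further regularization scales. For $0<\lambda\le1/2$, define $\Lambda,\mu\in(0,1]$ by

$$\Lambda=\lambda\Big(1+\frac{\psi(1/\Lambda)}b\Big),\qquad\mu=\lambda\Big(1+\frac{\psi(\mu^{\beta-1})}b\Big).\tag{4}$$

By monotonicity each equation has a unique solution, and $\lambda\le\mu\le\Lambda\le\sqrt{2\lambda}$. Put

$$\mathcal B(\lambda)=\Lambda^{2r}+\lambda\Lambda\Psi,\qquad\mathcal V(\lambda)=\mu^{-\beta}\psi(\mu^{\beta-1}).$$

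Here $\Psi=0$ if $r\le1$, while for $r>1$

$$\Psi=\max_{1\le z\le1/\Lambda}\frac{\psi(z)^2z^{-s}}{b\,(b+\psi(z))},\qquad s=\min\{2r-2,1\}.$$

Call $\lambda$ *admissible* if $\lambda\le1/\log n$ and $n\Lambda\ge\psi(1/\Lambda)\log^3n$.

**Theorem 1.** Let $\lambda$ be admissible. For every problem in $\mathcal P$ and $0<\delta<1$, with confidence at least $1-\delta-C/n$,

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{te}^2\le\frac C\delta\Big(\mathcal B(\lambda)+\frac{\mathcal V(\lambda)}n\Big).$$

The next result shows that this bound is sharp, even if an oracle chooses the regularization parameter after seeing the data.

**Theorem 2.** Let $\lambda$ be admissible. There is a problem in $\mathcal P$, with $\mathcal X$ finite and $|y|\le1$, for which, with probability at least $1/2$,

$$\inf_{0<\lambda'\le1}\|f_{\mathbf z,\lambda'}-f_\rho\|_{te}^2\ge c\min\Big\{\mathcal B(\lambda),\frac{\mathcal V(\lambda)}n\Big\}-\frac Cn.$$

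The term $C/n$ is negligible compared with $\mathcal V(\lambda)/n$, because $\mathcal V(\lambda)\to\infty$ for admissible $\lambda$. The two theorems therefore match at any admissible $\lambda$ with $\mathcal B(\lambda)\asymp\mathcal V(\lambda)/n$. We call this common value the *exact order* $R(n,b)$ of the squared error. For $r>1/2$, such a $\lambda$ exists for every profile and every $b$ (Section 4.2).

**Corollary 1.** Let $\psi(z)=\log(ez)$ and $\beta<1$. For every $r\ge1/2$ and every $b$,

$$R(n,b)\asymp\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+\beta}}+\Big(\frac{\log n}n\Big)^{\frac2{2+\beta}}\big(b\,(b+\log n)\big)^{-\frac\beta{2+\beta}}.$$

Thus the block size is irrelevant for $r\le1$. For $r>1$, the order $R(n,n)$ is attained if and only if

$$b\gtrsim(n/\log n)^{\frac{r-1}{2r+\beta}}.$$

**Corollary 2.** Let $\psi(z)=z^\alpha$ with $0<\alpha\le1$, and let $r>1/2$. Put

$$\gamma=\beta+\alpha(1-\beta),\qquad b_*=n^{\frac{\max\{r-1,\ \alpha+(r-3/2)_+\}}{2r+\gamma}}.$$

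1. If $b\gtrsim b_*$, then $R(n,b)\asymp n^{-2r/(2r+\gamma)}$.
2. If $b/b_*\to0$, then $R(n,b)/R(n,n)\to\infty$.
3. If $b$ is fixed, then $R(n,b)\asymp n^{-2\bar r/(2\bar r+\bar\gamma)}$, with constants depending also on $b$, where
$$\bar r=\min\Big\{r,1+\frac\alpha2\Big\},\qquad\bar\gamma=\frac{\gamma(1+\alpha)}{1+\alpha(1-\beta)}.$$

**Remark.** At $b=n$ there is no saturation. With blocks of fixed size, every filter saturates: at $r=1$ for exponential tails, and at $r=3/2$ when $w$ is only assumed to have finite variance. Informally, normalization changes the test density by a relative amount of order $1/b$, and this change need not be smooth. Part of $f_\rho$ then has regularity only one with respect to the distribution that the algorithm actually fits.

A small change of the denominator avoids this effect. Define

$$\tilde w_i=\frac{b\,w(x_i)}{2\max\{w(x_i),\,U_k-w(x_i)\}},\qquad i\in\mathcal I_k.\tag{5}$$

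These weights use only their own block, and need $w$ only up to a constant factor. They also keep the algorithm stable, since $\bar w_i/2\le\tilde w_i\le\bar w_i$.

More generally, a *normalization rule* is any measurable map from the $b$ values of $w$ in a block to $b$ nonnegative weights whose average lies in $[1/2,1]$ whenever $U_k>0$.

**Theorem 3.** (i) Let $\lambda$ be admissible and $b\ge C\psi(\lambda^{-\max\{1,r-1/2\}})$. For every problem in $\mathcal P$, algorithm (1) with the weights (5) satisfies, with confidence at least $1-\delta-C/n$,

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{te}^2\le\frac C\delta\Big(\lambda^{2r}+\frac{\lambda^{-\beta}\psi(\lambda^{\beta-1})}n\Big).$$

For $\psi(z)=\log(ez)$, this gives the order $(\log n/n)^{2r/(2r+\beta)}$ as soon as $b\ge C\log n$.

(ii) Let $\psi(z)=\log(ez)$, $r>1$ and $b\le\frac1{20}\log n$. Run (1) with any normalization rule. For some problem in $\mathcal P$, with probability at least $1/2$,

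$$\inf_{0<\lambda'\le1}\|f_{\mathbf z,\lambda'}-f_\rho\|_{te}^2\ge c\,e^{-8b}\,n^{-2/(2+\beta)}.$$

Hence no rule attains the order in (i) with $b=o(\log n)$.

Section 2 compares these results with earlier work. Section 3 decomposes the error, and Section 4 contains the proofs.

## 2. Related Work and Discussion

Without covariate shift, the optimal squared error is $n^{-2r/(2r+\beta)}$ (Caponnetto and De Vito, 2007), and spectral algorithms attain it up to their qualification (see Guo et al., 2017). Under covariate shift, Ma et al. (2023) analyze unweighted and truncated ridge regression. Gogolashvili et al. (2023) obtain the exponent $2r/(2r+\gamma)$ for weighted ridge regression under (3). Liu and Guo (2025) treat general filters with unnormalized or truncated weights, including misspecified targets, and Liu et al. (2026) allow the density ratio to be estimated. In these analyses the weight of a sample does not depend on how the sample is grouped.

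The closest work is Fan, Guo and Shi (2025). For $b=n$ they assume all of (3) and $\gamma\ge1$, and their exponent has $\min\{r,3/2\}$ in place of $r$. Corollary 2 removes this cap and the restriction on $\gamma$, and uses only one moment. Under all of (3), their clipped algorithm and that of Liu and Guo come within a factor $n^\epsilon$ of the rate without shift. Corollary 1 replaces this factor by the exact logarithm for algorithm (1), with no clipping parameter. Our main contribution is the dependence on $b$, together with the lower bounds showing that the saturation belongs to the algorithm. We know of no earlier result on this question.

Normalization within a mini-batch is used, for example, by Papini et al. (2018). The $O(1/b)$ bias of a self-normalized average is classical; see Agapiou et al. (2017). In regression this bias is damped by the regularization, and we determine how much of it can be tolerated. The function $bw/(b+w)$, which bounds the mean weight from below, is a multiple of the relative density ratio of Yamada et al. (2013).

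Leaving a sample out of its own denominator is an idea of Skare et al. (2003), and (5) is a bounded version of it. Cardoso et al. (2022) reduce the bias by iterated resampling. Theorem 3(ii) uses the same obstruction as the lower bounds for approximate rejection sampling of Block and Polyanskiy (2023): a block of size $b$ cannot raise a probability by more than a factor $b$.

Our lower bounds are worst-case statements, and the examples depend on $n$ and $b$. A particular kernel with a smooth density ratio may behave better. Our bounds are polynomial in $1/\delta$, whereas the cited bounds under (3) are polylogarithmic; we assume only a second moment of the noise. We do not treat estimated density ratios or single-pass stochastic gradient descent.

## 3. Error Decomposition

Write $\|\cdot\|$ for the operator norm, $\preceq$ for the order on self-adjoint operators, and

$$a=r-\tfrac12,\qquad A=\mathbb E\hat A.$$

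We use two classical inequalities (see Furuta, 1989).

**Lemma 1.** Let $P,Q$ be bounded positive operators and $0\le t\le1$. Then $\|P^tQ^t\|\le\|PQ\|^t$ (Cordes). If $P\preceq Q$, then $P^t\preceq Q^t$ (Löwner–Heinz).

These suffice for $r\le1$. For $r>1$, a bound in terms of $\|L-\hat A\|$ loses too much, and we need a weighted perturbation bound. Its first step is the argument of Davis and Kahan (1970).

**Lemma 2.** Let $T,L$ be compact positive operators, $a>1/2$ and $\lambda>0$. Let $E$ be a spectral projection of $L$ onto a set bounded away from zero. Then

$$\|(T+\lambda)^{-a}L^aE\|\le C_a\big(1+\lambda^{1/2-a}Y\big),\qquad Y=\|(T+\lambda)^{-1/2}(L-T)L^{a-1}E\|.$$

*Proof.* For $u\ge\lambda$, put $P_u=\mathbf 1_{[0,u]}(T)$ and $E_u=E\,\mathbf 1_{(2u,\infty)}(L)$. We have

$$P_uL^aE_u=P_u(L-T)L^{a-1}E_u+(TP_u)(P_uL^aE_u)(L^{-1}E_u).$$

The first term has norm at most $\sqrt{2u}\,Y$, and the second at most $\frac12\|P_uL^aE_u\|$. Hence $\|P_uL^aE_u\|\le2\sqrt{2u}\,Y$.

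With $u_j=2^j\lambda$, the spectral theorem gives $(T+\lambda)^{-2a}\preceq4^a\sum_{j\ge0}u_j^{-2a}P_{u_j}$. For a unit vector $h$, it follows that

$$\|(T+\lambda)^{-a}L^aEh\|^2\le4^a\sum_{j\ge0}u_j^{-2a}\Big(2\|L^a\mathbf 1_{[0,2u_j]}(L)h\|^2+16u_jY^2\Big).$$

The first series is bounded by a constant, because $\sum_j(x/u_j)^{2a}\mathbf 1\{x\le2u_j\}$ is bounded uniformly in $x\ge0$. The second is a constant times $\lambda^{1-2a}Y^2$, because $a>1/2$. ∎

**Proposition 1.** Suppose that

$$A+\lambda\preceq C(\hat A+\lambda),\qquad L\preceq C\frac\Lambda\lambda(\hat A+\lambda).\tag{6}$$

If $r\le1$, then $\|f_{\mathbf z,\lambda}-f_\rho\|_{te}\lesssim J_1+\Lambda^r$. If $r>1$, then for every $\Lambda'\in[\Lambda,1]$,

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{te}\lesssim J_1+\Lambda^r+J_2+\sqrt{\lambda\Lambda}\,(J_3+J_4).$$

Here $E'$ and $E''$ are the spectral projections of $L$ onto $(\Lambda,\Lambda']$ and $(\Lambda',1]$, and

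$$J_1=\Big\|g_\lambda(\hat A)\frac1n\sum_i\bar w_i\big(y_i-f_\rho(x_i)\big)K_{x_i}\Big\|_{te},\qquad J_2=\|\hat A-A\|,$$

$$J_3=\|(A+\lambda)^{-1/2}L^aE'\|,\qquad J_4=\|(A+\lambda)^{-1/2}(L-A)L^{a-1}E''\|.$$

*Proof.* Put $Q=I-\hat Ag_\lambda(\hat A)$. The error is at most $J_1+\|QL^ah_\rho\|_{te}$. By (2) and (6), for $f\in\mathcal H_K$ and $0\le\nu\le a$,

$$\|Qf\|_{te}\lesssim\sqrt{\Lambda/\lambda}\,\|(\hat A+\lambda)^{1/2}Qf\|_K\lesssim\Lambda^{1/2}\lambda^\nu\|(\hat A+\lambda)^{-\nu}f\|_K.\tag{7}$$

If $r\le1$, then $2a\le1$, and the Löwner–Heinz inequality gives $\|(\hat A+\lambda)^{-a}L^a\|\lesssim(\Lambda/\lambda)^a$. Take $\nu=a$ in (7).

If $r>1$, split $h_\rho$ into three parts. For $\mathbf 1_{[0,\Lambda]}(L)h_\rho$, take $\nu=0$ to obtain $\Lambda^r$. For $E'h_\rho$, take $\nu=1/2$ and use (6) to obtain $\sqrt{\lambda\Lambda}\,J_3$. For $E''h_\rho$, take $\nu=a$ and use Lemma 2 to obtain

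$$\Lambda^r+\sqrt{\lambda\Lambda}\,\|(\hat A+\lambda)^{-1/2}(L-\hat A)L^{a-1}E''\|.$$

Finally, write $L-\hat A=(L-A)+(A-\hat A)$. Use (6) for the first summand and $\|L^{a-1}E''\|\le\Lambda^{-1/2}$ for the second. ∎

## 4. Proofs of Main Results

Throughout this section,

$$\tau=\psi(1/\Lambda),\qquad z_0=\mu^{\beta-1},\qquad\psi_0=\psi(z_0),\qquad c_1=\frac1{64\sigma}.$$

A profile satisfies $\psi(tz)\le t\psi(z)$ for $t\ge1$. Assumption 1 therefore gives, for $z\ge1$,

$$\rho^{te}(Z>z)\le\frac2z,\qquad\int_{Z>z}w\,d\rho^{te}\le\frac{2\sigma\psi(z)}z,\qquad\int w^2d\rho^{tr}\le2\sigma.\tag{8}$$

Since $\Lambda/\tau=\lambda(1/\tau+1/b)$, admissibility implies

$$n\lambda\ge\tfrac12\min\{b,\tau\}\log^3n.\tag{9}$$

### 4.1 Convergence analysis with block-normalized weights

Let $U'$ be a sum of $b-1$ independent copies of $w(x)$ with $x\sim\rho^{tr}$. Put

$$\varphi(t)=\mathbb E\frac b{t+U'},\qquad v(x)=w(x)\varphi(w(x)),$$

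with $v=0$ where $w=0$. Then $v(x_i)=\mathbb E[\bar w_i\mid x_i]$, so $A=\int v(x)K_x\otimes K_x\,d\rho^{tr}(x)$.

**Lemma 3.** We have $\mathbb P(U'<b/4)\lesssim e^{-2c_1b}$ and

$$\frac{bw}{b+w}\le v\le\Big(1+\frac Cb\Big)w+Ce^{-c_1b}.\tag{10}$$

For $0<t'<t$,

$$\varphi(t')-\varphi(t)\ge\frac{b(t-t')}{(b+t')(b+t)}.\tag{11}$$

Moreover, $\mathbb E\|\hat A-A\|_{HS}^2\le8\sigma/n$.

*Proof.* For independent nonnegative $X_i$ and $u>0$, Maurer (2003) shows that

$$\mathbb P\Big(\sum_iX_i\le\sum_i\mathbb EX_i-u\Big)\le\exp\Big(-\frac{u^2}{2\sum_i\mathbb EX_i^2}\Big).$$

For $b\ge2$, the choice $u=(b-1)/2$ proves the first claim. For $b=1$ it is trivial.

The lower bound in (10) and inequality (11) follow from $\mathbb EU'\le b$ and Jensen's inequality. The relevant functions, $u\mapsto1/(t+u)$ and $u\mapsto1/((t+u)(t'+u))$, are convex and decreasing.

For the upper bound, put $X=1-U'/b$. On $\{U'\ge b/4\}$ we have

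$$\frac b{U'}=1+X+\frac{X^2}{1-X}\le1+X+4X^2.$$

The last polynomial is positive everywhere, and its expectation is at most $1+C/b$. On the complementary event, use $bw/(w+U')\le b$.

Finally, $\hat A$ is the average of $m$ independent copies of

$$\xi=\frac1b\sum_{i\in\mathcal I_1}\bar w_iK_{x_i}\otimes K_{x_i},\qquad\operatorname{Tr}\xi\le1.$$

The operator $\xi'=(U_1/b)\xi$ is an average of $b$ independent operators with mean $L$. By (8), $\mathbb E\|\xi'-L\|_{HS}^2\le2\sigma/b$ and $\mathbb E\|\xi-\xi'\|_{HS}^2\le\mathbb E(1-U_1/b)^2\le2\sigma/b$. Thus $\xi$ has variance at most $8\sigma/b$. ∎

On $\{Z\le1/\Lambda\}$, (10) gives $w\le\sigma(\Lambda/\lambda)v$. The complement has test mass at most $2\Lambda$. Hence

$$L\preceq\sigma\frac\Lambda\lambda(A+\lambda).\tag{12}$$

To obtain (6), it remains to bound $\hat A$ from below.

**Lemma 4.** Let $\xi_1,\dots,\xi_N$ be i.i.d. positive operators with mean $M$. Suppose that $\operatorname{Tr}\xi_i\le t$ for some $t\ge1$, and that $\operatorname{Tr}M\le2$. If $100t/N\le\eta\le1$, then with probability at least $1-\frac2\eta e^{-N\eta/(64t)}$,

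$$M\preceq\frac2N\sum_i\xi_i+\eta I.$$

*Proof.* We use the following inequality of Hsu et al. (2012). Let $X_i$ be i.i.d. centered symmetric matrices with $X_i\preceq I$, $\|\mathbb EX_i^2\|\le\varsigma^2$ and $\operatorname{Tr}\mathbb EX_i^2\le\varsigma^2k$. Then the largest eigenvalue of $\frac1N\sum_iX_i$ exceeds $\sqrt{2\varsigma^2u/N}+u/(3N)$ with probability at most $ku/(e^u-u-1)$. For $u\ge3$, this probability is at most $ke^{-u/2}$.

Take $X_i=(M+\eta)^{-1/2}(M-\xi_i)(M+\eta)^{-1/2}$. Since $\mathbb EX_i^2\preceq(t/\eta)M(M+\eta)^{-1}$, we may choose $\varsigma^2=t/\eta$ and $k=2/\eta$. With $u=N\eta/(32t)$, the threshold is at most $1/2$, which proves the claim in finite dimension. The general case follows by compressing to an increasing sequence of finite-dimensional subspaces with dense union. ∎

**Proposition 2.** For admissible $\lambda$, there is an event $\Omega$, determined by the inputs, such that $\mathbb P(\Omega)\ge1-C/n$ and, on $\Omega$,

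$$A\preceq C\hat A+\frac\lambda{20}I.$$

In particular, by (12), condition (6) holds on $\Omega$.

*Proof.* Let $C_1$ and $C_2$ be large constants, chosen below.

**Case 1: $b\le C_1\tau\log n$.** By (9), $m\lambda\gtrsim\log^2n$ and $\lambda\ge1/n$. Apply Lemma 4 to the $m$ block operators, with $t=1$ and $\eta=\lambda/20$.

**Case 2: $b>C_1\tau\log n$.** Now there may be only a few blocks, so we use independence inside them. Note that $\Lambda\le2\lambda$. Put

$$t=\sigma\psi(C_2/\Lambda)\in[2,\sigma C_2\tau],\qquad L_0=\int_{w\le t}K_x\otimes K_x\,d\rho^{te}.$$

By (8), $\rho^{te}(w>t)\le4\lambda/C_2$. Choosing $C_2$ and then $C_1\ge2\sigma C_2$ large enough, we obtain from (10)

$$A\preceq CL_0+\frac\lambda{40}I.\tag{13}$$

Call an input *light* if $w(x_i)\le t$, and *heavy* otherwise. Call a block *good* if the values of $w$ at its heavy inputs sum to at most $b$. This sum has mean at most $b/2$ and variance at most $2\sigma b$. A block is therefore bad with probability at most $8\sigma/b\le1/4$. By Chebyshev's inequality, at least half of the blocks are good, except with probability $128\sigma/n$. Each good block has at least $b/2$ light inputs, so the good blocks then contain $N\ge n/4$ light inputs.

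Condition on the positions and values of the heavy inputs. The light inputs are then i.i.d. with law $\rho^{tr}(\,\cdot\mid w\le t)$, and $\rho^{tr}(w\le t)\ge1/2$. Apply Lemma 4 to the corresponding $N$ operators $w(x_i)K_{x_i}\otimes K_{x_i}$. Take $\eta=\lambda/(40C)$, with $C$ from (13). By (9), except with probability $1/n$,

$$L_0\preceq\frac8n\sum_{\substack{i\text{ light}\\\text{in a good block}}}w(x_i)K_{x_i}\otimes K_{x_i}+\eta I.$$

By Chernoff's bound, the values of $w$ at the light inputs of a block sum to more than $3b$ with probability at most $e^{-b/t}\le n^{-2}$. If this happens in no block, then $w(x_i)\le4\bar w_i$ in every good block. Hence $L_0\preceq32\hat A+\eta I$, and (13) completes the proof. ∎

**Proposition 3.** For admissible $\lambda$, $\mathbb E[J_1^2\mathbf 1_\Omega]\lesssim\mathcal V(\lambda)/n$.

*Proof.* Conditionally on the inputs, the expectation of $J_1^2$ is at most

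$$\frac1{n^2}\sum_i\bar w_i^2\,\|L^{1/2}g_\lambda(\hat A)K_{x_i}\|_K^2.\tag{14}$$

On $\Omega$, every positive trace-class operator $M$ satisfies

$$\frac1n\sum_i\bar w_i\|M^{1/2}g_\lambda(\hat A)K_{x_i}\|_K^2=\operatorname{Tr}\big(M\hat Ag_\lambda(\hat A)^2\big)\lesssim\operatorname{Tr}\big(M(A+\lambda)^{-1}\big).\tag{15}$$

Let $L_1$ be the part of $L$ obtained by integrating over $\{Z\le z_0\}$. By (10), $L_1\preceq\sigma(\mu/\lambda)A$. Also $L_1\preceq L$ and $\operatorname{Tr}(L-L_1)\le2/z_0$. Therefore

$$\operatorname{Tr}\big(L(A+\lambda)^{-1}\big)\le\sigma\frac\mu\lambda\mathcal N(\mu)+\frac2{\lambda z_0}\lesssim\frac1{\lambda z_0}.$$

By (4),

$$\frac{\min\{b,\psi_0\}}{\lambda z_0}\le2\mathcal V(\lambda).\tag{16}$$

Let $C_3\ge\sigma$ be a large constant. If $b\le C_3\psi_0$, then the claim follows from $\bar w_i\le b$, (15) and (16).

Suppose that $b>C_3\psi_0$. The terms of (14) with $\bar w_i\le4\sigma\psi_0$ are bounded in the same way. For the other terms, write $L=L_2+L_3$, integrating over $\{w\le b\}$ and $\{w>b\}$ respectively. By $\bar w_i\le b$, (15) and (8), the contribution of $L_3$ is at most a constant times

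$$\frac{b\,\rho^{te}(w>b)}{n\lambda}\le\frac1{n\lambda}\int_{Z>z_0}w\,d\rho^{te}\lesssim\frac{\psi_0}{n\lambda z_0}.$$

Since $L_2\preceq2A$, we have $\|L_2^{1/2}g_\lambda(\hat A)K_x\|_K^2\lesssim1/\lambda$ on $\Omega$. The expected contribution of $L_2$ is thus at most $C/(n\lambda)$ times

$$\mathbb E\big[\bar w_1^2\mathbf 1\{\bar w_1>4\sigma\psi_0\}\big]\le16\int_{w>\sigma\psi_0}w\,d\rho^{te}+b^2\,\mathbb P(U'<b/4)\lesssim\frac{\psi_0}{z_0}.$$

Here we used that $\bar w_1\le4w(x_1)$ when the other values in the block sum to at least $b/4$. We also used $b\ge C_3c_\psi\log(ez_0)$, with $C_3c_\psi c_1\ge1$. Now apply (16). ∎

**Proposition 4.** If $r>1$ and $\Lambda'=\max\{\Lambda,e^{-c_1b}\}$, then $J_3+J_4\lesssim\Psi^{1/2}$.

*Proof.* Let $h$ be a unit vector in the range of $E'$ or $E''$, and put $q=L^{a-1}h$. Let $f\in\mathcal H_K$ satisfy

$$\langle(A+\lambda)f,f\rangle_K=\int vf^2d\rho^{tr}+\lambda\|f\|_K^2\le1.$$

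By duality, we must bound $\int wqf\,d\rho^{tr}$ in the case of $E'$, and $\int(w-v)qf\,d\rho^{tr}$ in the case of $E''$. We first show that in both cases

$$\|q\|_\infty\le\Lambda^{-(1-s)/2},\qquad\int_{Z\le1/\Lambda}Z^sq^2\,d\rho^{te}\le2.\tag{17}$$

The first bound holds because $a-1\ge(s-1)/2$. For the second, let $\mathcal L$ be the integral operator of $K$ on $L^2(\rho^{te})$. Expanding in eigenfunctions gives $q=\mathcal L^{r-1}u$ with $\|u\|_{te}=1$. Let $\Phi$ be multiplication by $Z\mathbf 1\{Z\le1/\Lambda\}$. The operator $\mathcal L^{1/2}$ maps the unit ball into functions bounded by one, so $\|\Phi^{1/2}\mathcal L^{1/2}\|^2\le2$. The Cordes inequality gives $\|\Phi^{s/2}\mathcal L^{s/2}\|^2\le2$. Since $r-1\ge s/2$, (17) follows.

Next we show that

$$\int(w-v)_+|qf|\,d\rho^{tr}\lesssim\Psi^{1/2}.\tag{18}$$

By (10), $(w-v)_+$ is bounded both by $w^2/(b+w)$ and by $vw/b$. By the Cauchy–Schwarz inequality and (17), the square of the integral over $\{Z\le1/\Lambda\}$ is at most

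$$\int_{Z\le1/\Lambda}\frac{w^2}{b(b+w)}q^2d\rho^{te}\le\sigma^2\Psi\int_{Z\le1/\Lambda}Z^sq^2d\rho^{te}\le2\sigma^2\Psi.$$

On $\{Z>1/\Lambda\}$ we have $w/(b+w)\le\sigma Z\Lambda\tau/(b+\tau)$. Since $\|f\|_\infty\le\lambda^{-1/2}$, the square of the integral over this set is at most

$$\Big(\frac{2\sigma\Lambda\tau}{b+\tau}\Big)^2\frac{\Lambda^{s-1}}\lambda=\frac{4\sigma^2\tau^2\Lambda^s}{b(b+\tau)}\le4\sigma^2\Psi.$$

This proves (18). Because $\Psi\ge1/(2b^2)$, it now suffices to bound the remaining terms by $C/b$.

For $E'$, use $w\le(w-v)_++\sqrt{wv}$. If $E'\ne0$, then $\Lambda'=e^{-c_1b}$, and the second summand contributes at most $\|q\|_{te}\le e^{-c_1b(r-1)}\lesssim1/b$.

For $E''$, (10) gives

$$(v-w)_+\lesssim\frac1b\sqrt{wv}+e^{-c_1b/2}\sqrt v.$$

Here $\|q\|_{te}\le1$ and $\|q\|_\infty\le e^{c_1b(1-s)/2}$. Thus $\int(v-w)_+|qf|\,d\rho^{tr}\lesssim1/b+e^{-c_1bs/2}\lesssim1/b$. ∎

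**Proof of Theorem 1.** Combine Propositions 1–4 with the bound on $J_2$ in Lemma 3. Since $\mathcal V\ge1$,

$$\mathbb E\big[\|f_{\mathbf z,\lambda}-f_\rho\|_{te}^2\mathbf 1_\Omega\big]\lesssim\mathcal B(\lambda)+\mathcal V(\lambda)/n.$$

The result follows from Markov's inequality and $\mathbb P(\Omega^c)\le C/n$. ∎

### 4.2 Lower bounds and critical block sizes

**Proof of Theorem 2.** The example has two points whose off-diagonal contributions cancel in $L$ but not in $A$. Normalization thereby moves part of the signal into a direction that the filter suppresses. Further points carry noise and rule out very small $\lambda'$.

**Step 1: the problem.** Let $z$ attain the maximum defining $\Psi$, with $z=1$ if $r\le1$. Put $z'=z$ if $r\le3/2$, and $z'=1$ otherwise. Let $\varepsilon\le1/10$ be a constant chosen in Step 4, and set

$$p=\frac1{10z},\quad p'=\frac1{10z'},\quad t=2\psi(z),\quad t'=\psi(z'),\quad d=\lfloor\mu^{-\beta}\rfloor,$$

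$$\eta^2=\varepsilon z\lambda\Big(1+\frac{\psi(z)}b\Big)\le\varepsilon z\Lambda\le1.$$

Let $e_1,e_2,e_3,e_1',\dots,e_d'$ be an orthonormal basis of $\mathbb R^{d+3}$. The kernel is the inner product of the features in the following table, so that $\mathcal H_K$ is identified with $\mathbb R^{d+3}$.

| Point | Feature | Test mass | $w$ | $Z$ |
|---|---|---|---|---|
| $\omega_1$ | $(e_1+\eta e_2)/\sqrt2$ | $p$ | $t$ | $z$ |
| $\omega_2$ | $(e_1-\eta(p/p')e_2)/\sqrt2$ | $p'$ | $t'$ | $z'$ |
| $\omega_3$ | $e_2$ | $\varepsilon\Lambda$ | $\tau$ | $1/\Lambda$ |
| $\omega_4$ | $e_3$ | $\varepsilon\Lambda$ | $\tau$ | $1/\Lambda$ |
| $\omega_j'$, $1\le j\le d$ | $e_j'$ | $\mu/10$ | $\psi_0$ | $z_0$ |

The training mass of each point is its test mass divided by $w$. One more point, with feature zero and $Z=1$, receives the remaining mass of both distributions. The listed test masses sum to at most $1/2$ and the listed weights are at least one, so the weight of this last point lies in $[1/2,1]$. Assumption 1 holds.

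The operator $L$ is diagonal, with $L_{11}=(p+p')/2\asymp p'$, $L_{22}\ge\varepsilon\Lambda$ and $L_{33}=\varepsilon\Lambda$. Since $x/(x+u)\le(x/u)^\beta$, we have $\mathcal N(u)\le(3+d\mu^\beta)u^{-\beta}\le4u^{-\beta}$. Take

$$f_\rho=L^a(e_1+e_3)/\sqrt2=F_1e_1+F_3e_3.$$

Let $y$ be a uniform random sign at the points $\omega_j'$, and let $y=f_\rho(x)$ elsewhere. This problem belongs to $\mathcal P$.

**Step 2: the empirical operator.** All weights are at least $1/2$, so $U'\ge(b-1)/2$. Hence $\varphi(u)\le2b/(b+u)$ for $u\ge1$. Put

$$\kappa=\frac{p'b}{b+t'},\qquad\theta=\eta\,\frac p{p'}\,\frac{\psi(z)}{b+\psi(z)}\le1.$$

For either choice of $z'$, we have $(p/p')\varphi(t')\le4b/(b+\psi(z))$; when $z'=1$ this uses $\psi(z)\le z$. Together with (11), these bounds give

$$A_{11}\le2\kappa,\qquad A_{22},A_{33}\le3\varepsilon\lambda,\qquad|A_{12}|=\frac{\eta p}2\big(\varphi(t')-\varphi(t)\big)\ge\frac{\theta\kappa}4.$$

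For $r>1$, direct substitution gives

$$\Lambda(p')^{2r-1}\theta^2\asymp\varepsilon\lambda\Lambda\Psi.\tag{19}$$

Let $N_j$ be the number of inputs equal to $\omega_j'$. By Markov's inequality, with probability at least $9/10$,

$$\hat A_{11}\le80\kappa,\qquad\hat A_{22},\hat A_{33}\le120\varepsilon\lambda,\qquad\sum_jN_j\le4nd\mu/\psi_0.\tag{20}$$

For $r>1$, we claim that either $\lambda\Lambda\Psi\le C/n$, with $C$ depending on $\varepsilon$, or

$$\mathbb P\big(|\hat A_{12}|\ge\theta\kappa/8\big)\ge9/10.\tag{21}$$

Suppose first that $\psi(z)\ge b$. Then $A_{12}^2\gtrsim\varepsilon\lambda b/(z\psi(z))$. A block operator satisfies $\xi_{12}^2\le\xi_{11}\xi_{22}\le\xi_{22}$, so $\operatorname{Var}\hat A_{12}\le3\varepsilon\lambda b/n$. Therefore

$$\frac{\operatorname{Var}\hat A_{12}}{A_{12}^2}\lesssim\frac{z\psi(z)}n\le\frac\tau{n\Lambda}\le\frac1{\log^3n},$$

and (21) follows from Chebyshev's inequality.

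Suppose next that $\psi(z)<b$. Then $\kappa\ge p'/2$. Since $p'\ge\Lambda/10$ and $2r-3>-1$, (19) gives

$$\varepsilon\lambda\Lambda\Psi\lesssim\Lambda(p')^{2r-3}A_{12}^2\lesssim A_{12}^2.$$

Lemma 3 gives $\operatorname{Var}\hat A_{12}\le8\sigma/n$, and the claim again follows from Chebyshev's inequality.

We now work on the intersection of $\Omega$, the event (20) and, when it applies, the event in (21).

**Step 3: small $\lambda'$.** By (10) and (4), the eigenvalue of $A$ at $e_j'$ is at least $\lambda/10$. By Proposition 2, the corresponding eigenvalue $u_j'$ of $\hat A$ is at least $c\lambda$. By (2), there is a constant $\varepsilon_0>0$, independent of $\varepsilon$, such that $u_j'g_{\lambda'}(u_j')\ge1/2$ for all $\lambda'\le\varepsilon_0\lambda$.

The estimator at $\omega_j'$ equals $u_j'g_{\lambda'}(u_j')\bar y_j$, where $\bar y_j$ is a weighted average of $N_j$ signs. Given the inputs, the $\bar y_j$ are independent, with $\mathbb E\bar y_j^2\ge1/N_j$ and $\mathbb E\bar y_j^4\le3(\mathbb E\bar y_j^2)^2$. The Paley–Zygmund inequality gives $\bar y_j^2\ge1/(2N_j)$ with probability at least $1/12$.

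By (20), at least $d/2$ indices have $N_j\le8n\mu/\psi_0$. Also $d\to\infty$ by admissibility. Hence, with conditional probability tending to one, at least $d/48$ indices have $\bar y_j^2\ge\psi_0/(16n\mu)$. On this event, simultaneously for all $\lambda'\le\varepsilon_0\lambda$,

$$\|f_{\mathbf z,\lambda'}-f_\rho\|_{te}^2\ge\frac\mu{40}\sum_j\bar y_j^2\gtrsim\frac{d\psi_0}n\gtrsim\frac{\mathcal V(\lambda)}n.$$

**Step 4: large $\lambda'$.** Fix $\varepsilon=\min\{1/10,\varepsilon_0/(480G)\}$. For $\lambda'\ge\varepsilon_0\lambda$, the function $H(u)=ug_{\lambda'}(u)$ satisfies

$$|H(u)|\le\frac u{480\varepsilon\lambda}.\tag{22}$$

In particular $|H(\hat A_{33})|\le1/4$. The coordinate $e_3$ thus contributes at least $L_{33}(3F_3/4)^2\gtrsim\Lambda^{2r}$ to the squared error. This suffices if $r\le1$ or $\lambda\Lambda\Psi\le C/n$.

Otherwise, let $M$ be the restriction of $\hat A$ to the invariant subspace spanned by $e_1$ and $e_2$, with eigenvalues $u_1\ge u_2$. The component of the estimator in this subspace is $F_1H(M)e_1$. Since $u_2\le\hat A_{22}$, we have $|H(u_2)|\le1/4$.

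If $|H(u_1)|\le1/2$, then $\|H(M)\|\le1/2$. The first coordinate contributes at least

$$L_{11}F_1^2/4\asymp(p')^{2r}\gtrsim\Lambda(p')^{2r-1}\theta^2.$$

If $|H(u_1)|>1/2$, then (20) and (22) give $u_1>2\hat A_{22}$. Since $u_1\le\hat A_{11}+\hat A_{22}$, we obtain $u_1\le2\hat A_{11}\le160\kappa$. The second coordinate of the estimator then has absolute value

$$F_1|\hat A_{12}|\,\frac{|H(u_1)-H(u_2)|}{u_1-u_2}\gtrsim F_1\theta.$$

The second coordinate of $f_\rho$ is zero and $L_{22}\ge\varepsilon\Lambda$, so the contribution is again at least $c\Lambda(p')^{2r-1}\theta^2$.

By (19), the squared error is therefore at least $c\mathcal B(\lambda)-C/n$ for every $\lambda'\ge\varepsilon_0\lambda$. The events used in Steps 2–4 hold together with probability at least $4/5-o(1)$. ∎

**Existence of a balanced parameter.** Let $r>1/2$. The functions $\mathcal B$ and $\mathcal V$ are continuous. Since $\Psi\le\tau/b$ and $\mu\le\Lambda$, they satisfy

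$$\lambda^{2r}\le\mathcal B(\lambda)\le2\Lambda^{\min\{2r,2\}},\qquad\tau\le\mathcal V(\lambda)\le1/\lambda.$$

Hence $\mathcal B(\lambda)=\mathcal V(\lambda)/n$ has a solution for large $n$. It satisfies $\lambda\le n^{-1/(2r+1)}$ and

$$n\Lambda/\tau\ge\Lambda/\mathcal B(\lambda)\ge\tfrac12\Lambda^{-\min\{2r-1,1\}}.$$

Since $\Lambda\le\sqrt{2\lambda}$, the right side grows at least as a power of $n$. So this $\lambda$ is admissible.

**Proof of Corollary 1.** Put $\ell=\log n$, and choose $\lambda$ so that

$$\Lambda=\min\Big\{\Big(\frac\ell n\Big)^{\frac1{2r+\beta}},\ \Big(\frac{\ell\,b(b+\ell)}n\Big)^{\frac1{2+\beta}}\Big\}.$$

Then $\tau\asymp\ell$ and $\lambda$ is admissible. Since $\beta<1$ and $\lambda\le\mu\le\Lambda$, also $\psi_0\asymp\ell$. Thus $\mu\asymp\Lambda$ and $\mathcal V\asymp\ell\Lambda^{-\beta}$.

If $r>1$, then $\Psi\asymp b^{-2}$, and so

$$\mathcal B\asymp\Lambda^{2r}+\frac{\Lambda^2}{b(b+\ell)}.$$

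If $r\le1$, then $\mathcal B=\Lambda^{2r}$ and the minimum defining $\Lambda$ is its first entry. In both cases $\mathcal B\asymp\mathcal V/n\asymp\ell\Lambda^{-\beta}/n$, which is the stated order. Comparing its two terms gives the condition on $b$. ∎

**Proof of Corollary 2.** Here $\mathcal V=\mu^{-\gamma}$. Put $\lambda_n=n^{-1/(2r+\gamma)}$. Every $\lambda$ with $\mu\asymp\lambda_n$ is admissible, because $n\Lambda/\tau\ge n\mu^{1+\alpha}$ and $2r+\gamma>1+\alpha$.

Suppose that $b\gtrsim\lambda^{-\alpha}$. Then $\Lambda\asymp\mu\asymp\lambda$ and, for $r>1$, $\Psi\asymp b^{-2}\max\{1,\lambda^{s-2\alpha}\}$. Under this supposition, for every $r>1/2$,

$$\mathcal B(\lambda)\lesssim\lambda^{2r}\quad\Longleftrightarrow\quad b\gtrsim\lambda^{-\max\{r-1,\ \alpha+(r-3/2)_+\}}.\tag{23}$$

Taking $\lambda=\lambda_n$ proves the first assertion.

Now let $b/b_*\to0$. Fix $\epsilon>0$ and choose $\lambda$ with $\mu=\epsilon\lambda_n$, so that $\mathcal V/n=\epsilon^{-\gamma}\lambda_n^{2r}$. We claim that $\mathcal B/\lambda_n^{2r}\to\infty$. Otherwise $\mathcal B\lesssim\lambda_n^{2r}$ along a subsequence, and there $\Lambda\asymp\mu\asymp\lambda_n$. Since $\beta>0$ and

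$$\frac\Lambda\mu=\frac{b+\Lambda^{-\alpha}}{b+\mu^{-\alpha(1-\beta)}},$$

this forces $b\gtrsim\lambda_n^{-\alpha}$ and $\lambda\asymp\lambda_n$. Then (23) gives $b\gtrsim b_*$, a contradiction. Theorem 2 now yields $\liminf R(n,b)/\lambda_n^{2r}\ge c\epsilon^{-\gamma}$, with $c$ independent of $\epsilon$. Letting $\epsilon\to0$ proves the second assertion.

For fixed $b$, (4) gives $\lambda\asymp\Lambda^{1+\alpha}\asymp\mu^{1+\alpha(1-\beta)}$, so $\mathcal V\asymp\Lambda^{-\bar\gamma}$. For $r>1$ we have $\Psi\asymp\max\{1,\Lambda^{s-\alpha}\}$. Hence $\mathcal B\asymp\Lambda^{2\bar r}$ for every $r$. The choice $\Lambda=n^{-1/(2\bar r+\bar\gamma)}$ is admissible and proves the third assertion. ∎

### 4.3 Convergence analysis with other normalization rules

**Proof of Theorem 3(i).** The condition on $b$ gives $\lambda\le\mu\le\Lambda\le2\lambda$. Let $\hat T$ be the operator in (1) formed with the weights $\tilde w_i$, and let $T=\mathbb E\hat T$. Since $\hat T\succeq\hat A/2$, condition (6) holds on $\Omega$ with $\hat T$ in place of $\hat A$.

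The proofs of (7) and Proposition 3 use the empirical weights only through (6) and upper bounds on the weights. As $\tilde w_i\le\bar w_i$, both apply to the new algorithm. This controls the noise term for all $r$, and the bias for $r\le1$.

Let $r>1$. We first bound the fluctuation of $\hat T$. With $\pi_i=\bar w_i/b$, definition (5) gives $0\le\tilde w_i/b-\pi_i/2\le\pi_i^2$. The new block operator $\tilde\xi$ therefore satisfies

$$\mathbb E\|\tilde\xi-\xi/2\|_{HS}^2\le\mathbb E\sum_{i\in\mathcal I_1}\pi_i^2=\frac{\mathbb E\bar w_1^2}b\le\frac{32\sigma+b^2\,\mathbb P(U'<b/4)}b\lesssim\frac1b.$$

With the variance bound for $\xi$ in Lemma 3, this gives $\mathbb E\|\hat T-T\|^2\lesssim1/n$.

Next we show that $T$ is almost a multiple of $L$. The mean weight is $\tilde v=\frac b2\,\mathbb E[w/\max\{w,U'\}]$, where the expectation is over $U'$. Put

$$k=\frac b2\,\mathbb E\frac1{\max\{b/4,U'\}}\in[2/5,2].$$

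Where $w\le b/4$, the two maxima agree unless $U'<b/4$, so $|\tilde v-kw|\le b\,\mathbb P(U'<b/4)$. Where $w>b/4$, we have $0\le\tilde v\le kw$. By (8), Lemma 3 and the condition on $b$,

$$\|T-kL\|\lesssim e^{-c_1b}+\rho^{te}(w>b/4)\lesssim\lambda^{\max\{1,r-1/2\}}=\lambda^{r-s/2}.$$

Let $E=\mathbf 1_{(\lambda,1]}(L)$. For the part $(I-E)h_\rho$, use (7) with $\nu=0$. For $Eh_\rho$, use (7) with $\nu=a$, and Lemma 2 for the pair $\hat T,kL$. Since $\|L^{a-1}E\|\le\lambda^{-(1-s)/2}$, the bias on $\Omega$ is at most a constant times

$$\lambda^r+\lambda^{s/2}\|\hat T-kL\|\lesssim\lambda^r+\|\hat T-T\|.$$

Conclude as in Theorem 1. For the logarithmic profile, take $\lambda=(\log n/n)^{1/(2r+\beta)}$. ∎

**Proof of Theorem 3(ii).** Use the points, features and labels from the proof of Theorem 2, omitting $\omega_4$ and $e_3$. Take $f_\rho=L^ae_1$ and

$$\lambda=n^{-\frac1{2+\beta}},\quad d=\lfloor\lambda^{-\beta}\rfloor,\quad p=\frac{e^{-4b}}{10},\quad p'=\frac1{10},\quad\eta^2=\varepsilon\lambda.$$

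Give $\omega_1,\omega_2,\omega_3$ the test masses $p,p',\varepsilon\lambda$, and each $\omega_j'$ the test mass $\lambda/10$. At $\omega_1$, set $w=8b$ and $Z=e^{4b}$. At all other points, set $w=(1-p)/(1-p/(8b))\in[1/2,1]$ and $Z=1$. This problem belongs to $\mathcal P$.

Let $\hat A$ now denote the operator formed with the given rule, and let $A=\mathbb E\hat A$. The rule cannot distinguish the points other than $\omega_1$. The expected weighted empirical mass of each of them is therefore the same multiple $\varphi_0$ of its test mass. Let $\varphi_1$ be the corresponding multiple at $\omega_1$.

No normalized weight exceeds $b$, so $\varphi_1\le1/8$. The total mass $(1-p)\varphi_0+p\varphi_1$ lies in $[1/2,1]$, so $1/2\le\varphi_0\le2$. Hence

$$|A_{12}|=\frac{\eta p}2(\varphi_0-\varphi_1)\ge\frac{\eta p}8,\qquad A_{22}\le3\varepsilon\lambda,\qquad\langle Ae_j',e_j'\rangle\ge\frac\lambda{20}.$$

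Independence of the blocks gives $\mathbb E\|\hat A-A\|_{HS}^2\le b/n$. For fixed $\varepsilon$ and $b\le\frac1{20}\log n$, we have $\sqrt{b/n}=o(\min\{\lambda,\eta p\})$. With probability tending to one, the three displayed bounds thus hold for $\hat A$ up to a factor of two. Also $\hat A_{11}\le1$, and $\sum_jN_j\lesssim nd\lambda$ with probability at least $9/10$.

The argument of Step 3 now gives a squared error of at least $cd/n$ for all $\lambda'\le\varepsilon_0\lambda$. The two-dimensional argument of Step 4 gives at least $c\lambda\eta^2p^2\asymp e^{-8b}\lambda^2$ for all $\lambda'\ge\varepsilon_0\lambda$. Since $d/n\asymp\lambda^2=n^{-2/(2+\beta)}$, the result follows. ∎

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32, 2017.
- A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
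- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.
- G. Cardoso, S. Samsonov, A. Thin, E. Moulines and J. Olsson. BR-SNIS: bias reduced self-normalized importance sampling. *NeurIPS*, 2022.
- C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM Journal on Numerical Analysis*, 7, 1970.
- J. Fan, Z.-C. Guo and L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.
- T. Furuta. Norm inequalities equivalent to Löwner–Heinz theorem. *Reviews in Mathematical Physics*, 1, 1989.
- D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.
- Z.-C. Guo, S.-B. Lin and D.-X. Zhou. Learning theory of distributed spectral algorithms. *Inverse Problems*, 33, 2017.
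- D. Hsu, S. M. Kakade and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.
- R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
- R.-R. Liu and Z.-C. Guo. Spectral algorithms in misspecified regression: convergence under covariate shift. arXiv:2509.05106, 2025.
- C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51, 2023.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4, 2003.
- M. Papini, D. Binaghi, G. Canonaco, M. Pirotta and M. Restelli. Stochastic variance-reduced policy gradient. *ICML*, 2018.
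- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90, 2000.
- Ø. Skare, E. Bølviken and L. Holden. Improved sampling-importance resampling and reduced bias importance sampling. *Scandinavian Journal of Statistics*, 30, 2003.
- M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya and M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, 25, 2013.
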